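# Second-order accuracy of the regenerative block bootstrap along the whole trajectory

Claude

*Autonomous unpublished manuscript*

The regenerative block bootstrap is known to estimate the distribution of one studentized mean of an atomic Markov chain with error $O_P(n^{-1})$. It is shown that, up to a power of $\log n$, the same rate holds for the joint distribution of all the studentized means computed from time $n$ on, uniformly over all infinite products of intervals. The chain is assumed aperiodic, with cycles that have stretched exponential tails and a centred sum whose law has an absolutely continuous component. The rate also holds for regular families of step contrasts with a bounded number of well-separated jumps. Under the same assumptions, this yields confidence sequences over an infinite horizon, and CUSUM tests, whose level is correct up to $(\log n)^C/n$. The proof compares two regenerative processes at every time scale and uses no Edgeworth expansion. For Harris chains whose Nummelin splitting is estimated at a polynomial rate, second-order accuracy is proved for the trajectory started at a regeneration and standardized by the true variance.

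*Keywords:* bootstrap; boundary crossing; confidence sequence; CUSUM; Markov chain; regenerative process

## 1. Introduction

A long-standing aim in resampling dependent data is to recover the rate $O_P(n^{-1})$ that the bootstrap attains for a studentized mean of independent and identically distributed (i.i.d.) observations (Hall 1992). The moving block bootstrap falls short of it (Götze and Künsch 1996). Building on Athreya and Fuh (1992) and Datta and McCormick (1993), Bertail and Clémençon (2006) reached this rate for Markov chains with an atom. Their regenerative block bootstrap (RBB) resamples regeneration cycles until the required length is exceeded. Later work has treated empirical processes (Ciołek 2016; Choi and Ciołek 2025) and null recurrent chains (Fernández 2024) at first order.

The RBB rebuilds an entire trajectory, but its second-order theory describes only the end point. Many questions involve the whole path. A simulation may be stopped when its output looks precise enough, a queue may be monitored continuously, or a record may be scanned for a change. Such procedures are calibrated by Brownian motion (Robbins and Siegmund 1970; Bibaut et al. 2022; Waudby-Smith et al. 2024), or by resampling justified through the Brownian limit (Kirch 2007). For barrier problems that limit typically errs by order $n^{-1/2}$. Correction terms are known for straight or smooth boundaries (Siegmund 1979; Fuh 1997; Keener 2013). Bootstrap refinements are known for unit root statistics (Park 2003), and for maxima of sums of independent vectors with a well-conditioned covariance matrix (Koike 2024), a condition that vectors of partial sums violate.

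Our main result is that the RBB keeps its accuracy along the path. Let $t_k$ be the studentized mean at time $k$, and let $t_k^*$ be its counterpart in an RBB trajectory built from the first $n$ observations. For an aperiodic atomic chain whose cycles satisfy a smoothness condition and a stretched exponential moment condition, we prove that, with high probability,

$$\sup_{(I_k)}\big|P^*(t_k^*\in I_k\ \text{for all }k\ge n)-P(t_k\in I_k\ \text{for all }k\ge n)\big|\le(\log n)^C/n .$$

The intervals $I_k$ are arbitrary. The boundaries need no regularity, and the horizon is infinite. We know of no published result of this kind, even for i.i.d. data. A companion theorem covers CUSUM and scan statistics.

The proof interpolates between the true block law and the empirical one. Interpolation combined with anti-concentration is familiar from high-dimensional bootstrap theory (Chernozhukov et al. 2013; Deng and Zhang 2020). The new step is to split the effect of changing one block according to its distance from the times at which the path nearly meets the boundary. Every dyadic range of distances then contributes about $n^{-1}$. Section 2 states the results for atomic chains, Section 3 treats Harris chains, and Section 4 contains the proofs.

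## 2. Bootstrapping the trajectory of a chain with an atom

### 2.1. Notation and definitions

Let $X$ be an aperiodic positive Harris chain on a countably generated state space $E$, with invariant law $\mu$ and a known accessible atom $A$. Let $f:E\to\mathbb R$ be measurable. We count time from the first visit to $A$, so that $X_0\in A$ and nothing depends on the initial law. The returns to $A$ cut $X_1,X_2,\dots$ into i.i.d. blocks $\mathcal B_1,\mathcal B_2,\dots$. Write $l(\mathcal B_j)$ for the length of a block and $f(\mathcal B_j)$ for the sum of $f$ over it, and put $\tau_A=l(\mathcal B_1)$.

Let $l_k$ be the number of blocks completed by time $k$, and $n_k$ their total length. Following Bertail and Clémençon (2006), set

$$\mu_k=\frac1{n_k}\sum_{j\le l_k}f(\mathcal B_j),\qquad \sigma_k^2=\frac1{n_k}\sum_{j\le l_k}\{f(\mathcal B_j)-\mu_kl(\mathcal B_j)\}^2,\qquad t_k=n_k^{1/2}\,\frac{\mu_k-\mu(f)}{\sigma_k}. \tag{1}$$

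A ratio with zero denominator is taken to be zero. We use two assumptions.

**H1.** The law of $f(\mathcal B_1)-\mu(f)\tau_A$ has a non-zero absolutely continuous component.

**H2.** The variable $\Xi=\sum_{i=1}^{\tau_A}(1+|f(X_i)|)$ satisfies $\mathbb E\exp(\Xi^c)<\infty$ for some $c>0$.

They imply that $\sigma_f^2=\mathbb E\{f(\mathcal B_1)-\mu(f)\tau_A\}^2/\mathbb E\tau_A$ is positive and finite. Assumption H2 holds, for instance, when $f$ is bounded and $X$ is geometrically ergodic. The i.i.d. case corresponds to $A=E$.

### 2.2. Preliminary remarks

Neither of the two usual routes to second-order accuracy is available. The first is to match expansions. In a barrier problem the $n^{-1/2}$ term involves the overshoot, which depends on the whole block law, and for arbitrary boundaries no expansion is at hand.

The second is to couple the two trajectories closely, and this can be impossible. Let $X$ move on $[0,1]\cup[9,10]$, staying in the same interval with probability $2/3$ and choosing its position in the interval uniformly. Take $A=[0,1]$ and $f(x)=x$, so that H1 and H2 hold. The probability that $n$ observations contain a run in $[9,10]$ of length at least $\log n/\log(3/2)$ stays away from $0$ and $1$. If the data contain no such run, neither does any RBB trajectory. In any coupling with a fresh copy of the chain, the two paths then occupy different intervals at some time up to $n$, with probability bounded below. Hence the Prokhorov distance between the rescaled partial sum processes, for the uniform norm, is not $o_P(n^{-1/2})$.

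### 2.3. The algorithm

We use the RBB without stopping it.

1. Collect the blocks $\mathcal B_1,\dots,\mathcal B_{l_n}$ completed by time $n$.
2. Draw blocks independently and uniformly from this list, and bind them into a sequence $X_1^*,X_2^*,\dots$.
3. Compute $n_k^*$, $\mu_k^*$ and $\sigma_k^*$ from this sequence as in (1), and put $t_k^*=(n_k^*)^{1/2}(\mu_k^*-\mu_n)/\sigma_k^*$.

Thus $t_n^*$ is the usual studentized RBB statistic. We write $P^*$ for probability given the first $n$ observations.

### 2.4. Second-order accuracy

#### 2.4.1. The sequence of studentized means

**Theorem 2.1.** *Assume H1 and H2. There is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-2}$,*

$$\sup_{(I_k)}\big|P^*(t_k^*\in I_k\ \text{for all }k\ge n)-P(t_k\in I_k\ \text{for all }k\ge n)\big|\le\frac{(\log n)^C}{n},$$

*where the supremum is over all sequences of intervals of $\mathbb R$. There is also an absolute constant $s_0$ such that, if H2 is replaced by $\mathbb E\,\Xi^s<\infty$ for some $s\ge s_0$, the same holds with the bound $n^{-1+s_0/s}$.*

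**Corollary 2.2.** *Assume H1 and H2, and fix $\alpha\in(0,1)$. Let $(\beta_k)_{k\ge n}$ be positive numbers with $\beta_k/(\log\log k)^{1/2}\to\infty$. Let $\hat x$ be the $(1-\alpha)$-quantile of $\sup_{k\ge n}|t_k^*|/\beta_k$ under $P^*$. Then, uniformly in the choice of $(\beta_k)$,*

$$P\big(|\mu_k-\mu(f)|\le\hat x\,\beta_k\sigma_kn_k^{-1/2}\ \text{for all }k\ge n\big)=1-\alpha+O\{(\log n)^C/n\}.$$

*The same holds with both absolute values removed.*

**Remark 2.1.** The power of $n$ in Theorem 2.1 cannot be improved. Even for i.i.d. data and the single time $k=n$, estimating the skewness causes an error of order $n^{-1}$ (Hall 1992). The constants $C$ and $s_0$ given by our proof are large. At a single time, Theorem 2.1 of Bertail and Clémençon (2006) has no logarithm and needs fewer moments.

#### 2.4.2. Step contrasts

Say that $w\in[-1,1]^n$ jumps at $k$ if $w_k\ne w_{k+1}$.

**Definition 2.1.** Let $q\ge1$ and $0<\gamma\le1$. A family $\mathcal W\subset[-1,1]^n$ is *$(q,\gamma)$-regular* if:

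- each member has at most $q$ jumps, of size at least $\gamma$ and at least $\gamma n$ apart;
- each member satisfies $\sum_iw_i^2\ge\gamma n$;
- at most $1/\gamma$ members have the same set of jumps.

Set $T(w)=\sum_{i\le n}w_i\{f(X_i)-\mu(f)\}/(\sigma_nn^{1/2})$ and $T^*(w)=\sum_{i\le n}w_i\{f(X_i^*)-\mu_n\}/(\sigma_n^*n^{1/2})$.

**Theorem 2.3.** *Assume H1 and H2, and fix $q$. There is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-2}$,*

$$\big|P^*(T^*(w)\in I_w\ \text{for all }w\in\mathcal W)-P(T(w)\in I_w\ \text{for all }w\in\mathcal W)\big|\le\frac{(\gamma^{-1}\log n)^C}{n}$$

*for all $\gamma$, all $(q,\gamma)$-regular families $\mathcal W$ and all intervals $I_w$.*

**Corollary 2.4.** *Assume H1 and H2, and fix $\alpha\in(0,1)$. With $\bar f=n^{-1}\sum_{i\le n}f(X_i)$, consider the scan statistic*

$$\max_{0\le j<k\le n}\Big|\sum_{j<i\le k}\{f(X_i)-\bar f\}\Big|\Big/(\sigma_nn^{1/2}),$$

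*or the CUSUM statistic obtained by fixing $j=0$. The probability that the statistic exceeds the $(1-\alpha)$-quantile of its RBB counterpart is $\alpha+O\{(\log n)^C/n\}$.*

## 3. General Harris chains

### 3.1. Exact and approximate splitting

Let $X$ be a positive Harris chain with transition density $p$. Suppose that $p(x,y)\ge\delta\phi(y)$ for $x\in E_0$, where $\delta>0$, the set $E_0$ is accessible and $\phi$ is a probability density supported by $E_0$. Let $\upsilon_i$ be i.i.d. uniform variables on $[0,1]$, independent of $X$. Declare $i$ a regeneration time when $X_i,X_{i+1}\in E_0$ and

$$\upsilon_i\le\pi_i:=\delta\phi(X_{i+1})/p(X_i,X_{i+1}).$$

This is the splitting of Nummelin (1978), in the retrospective form of Mykland et al. (1995). It produces i.i.d. blocks, which have length one with positive probability. When the $\pi_i$ can be computed, all the results of Section 2 apply to these blocks.

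When $p$ is unknown, the approximate RBB of Bertail and Clémençon (2006) replaces it by an estimate $p_n$ based on $X_1,\dots,X_{n+1}$ and resamples the resulting complete pseudo-blocks. Let $X^*$ be the sequence so obtained. Compute $\hat\mu_n$ and $\hat\sigma_n$ from the pseudo-blocks as in (1), and put

$$Z_k=\frac{\sum_{i\le k}\{f(X_i)-\mu(f)\}}{\sigma_fk^{1/2}},\qquad Z_k^*=\frac{\sum_{i\le k}\{f(X_i^*)-\hat\mu_n\}}{\hat\sigma_nk^{1/2}}.$$

Let $P_\phi$ be the law of the chain after a regeneration, under which $X_1$ has density $\phi$.

### 3.2. Second-order accuracy of the approximate RBB

**Theorem 3.1.** *Assume that the exact blocks satisfy H1 and H2, that $\inf_{E_0}\phi>0$ and that $p$ is bounded on $E_0^2$. Assume that $\sup_{E_0^2}|p_n-p|=O_P(\varepsilon_n)$, where $n^{-1/2}\le\varepsilon_n\le n^{-c}$ for some $c>0$. Then, whatever the initial law of the data,*

$$\sup_{(I_k)}\big|P^*(Z_k^*\in I_k\ \text{for all }k\ge n)-P_\phi(Z_k\in I_k\ \text{for all }k\ge n)\big|=O_P\{(\log n)^C\varepsilon_nn^{-1/2}\}.$$

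Here $P^*$ is conditional on the pseudo-blocks.

**Remark 3.1.** Up to logarithms, this is the rate stated in Theorem 3.4 of Bertail and Clémençon (2006) for one mean of a stationary chain. As there, the target is standardized by $\sigma_f$. We make no claim about studentization by pseudo-blocks.

## 4. Technical proofs

### 4.1. A comparison theorem

A block is now a finite real sequence $b=(y_1,\dots,y_\ell)$. Put $Y=\sum y_i$, $V=Y^2-\ell$ and $|b|=\ell+\sum|y_i|$. Under $P_H$, i.i.d. blocks with law $H$ are bound together. The regeneration times are $0$ and the ends of the blocks. Let $S_k$ be the sum of the first $k$ terms, and $V_k$ the sum of $V$ over the blocks completed by time $k$.

Fix $q$, and let $n\le N\le n^{10}$ and $L\ge(\log n)^2$ be integers. Let $\mathcal H(L)$ be the set of laws $H$ such that:

**(a)** $|b|\le L$ almost surely, and $H(Y)=H(V)=0$;

**(b)** $H\{\operatorname{var}_H(Y\mid\ell)\}\ge1/L$;

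**(c)** $H\{1-\cos(\omega\ell+\theta Y+\eta V)\}\ge1/L$ whenever $|\omega|\le\pi$, $|\theta|,|\eta|\le n^{30}$ and $\omega^2+\theta^2+\eta^2\ge1/4$.

This set is convex and increases with $L$.

Say that $G$ is *$\varepsilon$-close* to $F$ if some law $F'$ on $\{|b|\le L\}$ has the following two properties.

- $G$ and $F'$ can be coupled so that the lengths agree and $\sum|y_i-y_i'|\le\varepsilon$.
- For each $J\ge1$ and each length $\ell$, the laws $F'$ and $F$ differ by at most $J\varepsilon$ on every set of blocks of length $\ell$ defined by at most $J$ affine inequalities in $(y_1,\dots,y_\ell,Y^2)$.

Suppose that, for each length, $g(b)$ is a function of one partial sum of $b$, and that this function and its derivative are bounded by $\rho$ on $[-L,L]$. Integration by parts then gives

$$|(G-F)(g)|\le L^C\varepsilon\rho. \tag{2}$$

A *constraint* is a variable

$$g=\sum_{k\in K\cup\{N\}}(c_kS_k+d_kV_k)-e,$$

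with deterministic coefficients. The elements of $K\subset\{1,\dots,N-1\}$ are its *knots*. A family of constraints is *admissible* if at most $L$ members share a set of knots and every member satisfies:

**(A1)** $\#K\le q$, $|c_k|\le L$ and $|d_k|\le Lk^{-1/2}$, and $|c_k|\ge1/L$ for $k\in K$;

**(A2)** $k'-k\ge\max(k,n)/L$ for any two knots $k<k'$;

**(A3)** $[0,n]$ contains an interval of length $n/L$, free of knots, on which the *slope* $i\mapsto\sum_{k\ge i}c_k$ has modulus at least $1/L$.

Let $M$ be the maximum of an admissible family. Let $M^W$ be the maximum over the members with no knot in $W$, with $\max\emptyset=-\infty$.

**Theorem 4.1.** *There are $C$ and $n_0$, depending only on $q$, with the following property. Let $n\ge n_0$ and $n^{-1/2}\le\varepsilon\le1$. If $F,G\in\mathcal H(L)$ and $G$ is $\varepsilon$-close to $F$, then*

$$|P_G(M\le0)-P_F(M\le0)|\le L^C\varepsilon n^{-1/2}. \tag{3}$$

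*Moreover, for $H\in\mathcal H(L)$ and $h\ge n^{-1/2}$,*

$$P_H(|M|\le h)\le L^Chn^{-1/2}. \tag{4}$$

We may assume $L^{100}\le n$, since otherwise both bounds are trivial. Put $R_0=L^{50}$. The constant $C$ changes from line to line. A quantity is *negligible*, written $\mathrm{neg}$, if it is uniformly $O(n^{-a})$ for every $a$. An example is $e^{-cL}$.

In Section 4.2, $H\in\mathcal H(L)$ and $P=P_H$. By Hoeffding's inequality, outside a negligible event,

$$|S_k-S_i|+|V_k-V_i|\le L^4(k-i)^{1/2}\qquad(0\le i<k\le N). \tag{5}$$

### 4.2. Three lemmas

Let $U_k$ be the law of $(S_k,V_k)$ restricted to the event that $k$ is a regeneration time, and let $\|U_k\|$ be its mass. Let $\Delta_\ell$ be the image under $(Y,V)$ of $G-F$ restricted to blocks of length $\ell$. Put $D_k=\sum_\ell\Delta_\ell*U_{k-\ell}$. Hats denote Fourier transforms. The first lemma uses the classical analysis of the dominant root of a renewal equation.

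**Lemma 4.2.** *Let $R_0/4\le k\le N$ and $\xi=(\theta,\eta)$, with $|\theta|,|\eta|\le n^{30}$. Then $\|U_k\|\ge1/(2L)$, and*

$$|\hat U_k(\xi)|\le2e^{-k|\xi|^2/L^3}+\mathrm{neg},$$
$$|\hat D_k(\xi)|\le L^C\varepsilon|\xi|^2e^{-k|\xi|^2/L^3}+\mathrm{neg},\qquad|\hat D_k(\theta,0)|\le L^C\varepsilon|\theta|^3e^{-k\theta^2/L^3}+\mathrm{neg}.$$

**Proof.** Put $\varphi(z,\xi)=H(z^\ell e^{i\theta Y+i\eta V})$, so that $\sum_k\hat U_k(\xi)z^k=1/(1-\varphi)$. For integers $j$ we have $1-\cos jx\le j^2(1-\cos x)$. Hence (c) gives

$$\operatorname{Re}\{1-\varphi(e^{i\omega},\xi)\}\ge L^{-1}\min(1,\omega^2+|\xi|^2),\qquad|\omega|\le\pi. \tag{6}$$

Let $m=L^{-1}\min(1,|\xi|^2)$. By the minimum principle, $\operatorname{Re}(1-\varphi)\ge m$ on the unit disc. Also $|\partial_z\varphi|\le3L$ for $|z|\le1+1/L$. Therefore

$$|1-\varphi|\ge m/2\quad\text{for }|z|\le1+m/(6L). \tag{7}$$

If $|\xi|\ge L^{-20}$, Cauchy's estimate shows that $\hat U_k(\xi)$ is negligible for $k\ge R_0/5$. This proves the three bounds for such $\xi$.

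Now let $|\xi|\le L^{-20}$. Write $1-\varphi(z,0)=(1-z)\Theta(z)$. Then $\Theta(1)=H(\ell)\ge1$, and $|\Theta'|\le3L^2$ for $|z|\le1+1/L$. So $|\Theta|\ge1/2$ when $|1-z|\le1/(6L^2)$. On the unit disc, (6) and the minimum principle give

$$\operatorname{Re}\{1-\varphi(z,0)\}\ge\operatorname{Re}(1-z)/(2L)\ge|1-z|^2/(4L).$$

Thus $|\Theta|\ge1/(24L^3)$ on the unit disc, and $|\Theta|\ge L^{-4}$ for $|z|\le1+L^{-6}$.

On this larger disc, $|\varphi(z,\xi)-\varphi(z,0)|\le6L^2|\xi|$. By Rouché's theorem, $1-\varphi(\cdot,\xi)$ has exactly one zero $e^\zeta$ there, and $|e^\zeta-1|\le6L^6|\xi|$. On the boundary circle $|1-\varphi|\ge L^{-10}/2$. The residue theorem gives, for $k\ge R_0/5$,

$$\hat U_k(\xi)=a(\xi)e^{-k\zeta}+\mathrm{neg},\qquad a(\xi)=1/H(\ell e^{\zeta\ell+i\theta Y+i\eta V}).$$

Here $|a|\le2$ and $a(0)\ge1/L$, while $\operatorname{Re}\zeta\ge|\xi|^2/L^3$ by (7). This proves the claims about $U_k$, and shows that

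$$\hat D_k(\xi)=a(\xi)e^{-k\zeta}\,(G-F)(e^{\zeta\ell+i\theta Y+i\eta V})+\mathrm{neg}.$$

Expand the identity $H(e^{\zeta\ell+i\theta Y+i\eta V})=1$ and use (a). This gives $\zeta=O(L^C|\xi|^2)$. When $\eta=0$, it gives $\zeta=\theta^2/2+O(L^C|\theta|^3)$, because $H(Y^2)=H(\ell)$. Consequently

$$e^{\zeta\ell+i\theta Y+i\eta V}-1-i\theta Y-i\eta V=O(L^C|\xi|^2),$$

and, when $\eta=0$,

$$e^{\zeta\ell+i\theta Y}-1-i\theta Y+\theta^2V/2=O(L^C|\theta|^3).$$

The derivatives in $Y$ obey the same bounds. Since $G-F$ annihilates $1$, $Y$ and $V$, the result follows from (2). ∎

*Interior and exterior.* Consider an integer interval $[i_0,i_1]\subset[0,N]$ of length $R\ge R_0$. Let $\tau_0$ and $\tau_1$ be the first and last regeneration times in it. The *exterior* consists of $\tau_0$, $\tau_1$ and the blocks before $\tau_0$ and after $\tau_1$. Given the exterior, the interior blocks form a path conditioned to regenerate at $\tau_1-\tau_0$. In particular,

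$$Z=(S_{\tau_1}-S_{\tau_0},V_{\tau_1}-V_{\tau_0})$$

has conditional law $U_{\tau_1-\tau_0}/\|U_{\tau_1-\tau_0}\|$. A constraint with no knot in the interval is then an affine function of $Z=(y,v)$. Its coefficient of $y$ is its slope on the interval, and its coefficient of $v$ has modulus at most $(q+1)Li_1^{-1/2}$.

Suppose that $g(y,v)$ is $(q+1)L$-Lipschitz in $v$, and that $g$ or $-g$ increases in $y$ at rate at least $1/L$. Then

$$P(|g(Z)|\le h\mid\text{exterior})\le L^ChR^{-1/2}\qquad(h\ge n^{-1/2}). \tag{8}$$

To see this, we may assume $h\le R^{1/2}$. The concentration inequality of Esseen (1968) bounds the $U_k$-mass of a square of side $h$ by $Ch^2\int_{[-1/h,1/h]^2}|\hat U_k|$. For $k=\tau_1-\tau_0$ this is at most $L^Ch^2/R$. The set $\{|g|\le h,\ |v|\le L^4R^{1/2}\}$ is covered by $L^CR^{1/2}/h$ such squares, and larger $|v|$ have negligible probability by (5).

*Classes.* Cut $[0,n]$ into intervals of length $\lfloor n/(3L)\rfloor$, ignoring the remainder. By (A3), each constraint has no knot in one of them and has slope of modulus at least $1/L$ there. Group the constraints by this interval and by the sign of the slope. There are at most $8L$ classes, and (8) applies to the maximum of each. This proves (4).

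The second lemma says that a path which almost satisfies the constraints is close to violating them in only a few places.

**Lemma 4.3.** *Fix an integer $a\ge0$. Let $R\ge R_0$ be an integer and $r=L^aR^{1/2}$. Outside a negligible event, if $M\le r$ then at most $L^C$ of the cells $[uR,(u+1)R]$, $u=0,1,\dots$, contain a knot of a constraint with $g\ge-r$. The constants depend on $a$ and $q$.*

**Proof.** We use the theorem of Sakhanenko (1984). If independent centred variables $\xi_j$ satisfy $\kappa\mathbb E(|\xi_j|^3e^{\kappa|\xi_j|})\le\mathbb E\xi_j^2$, they can be coupled with independent centred Gaussian variables of the same variances so that the largest difference $\Delta$ between partial sums satisfies

$$\mathbb Ee^{c\kappa\Delta}\le1+\kappa\Big(\sum\mathbb E\xi_j^2\Big)^{1/2}.$$

Here $c>0$ is an absolute constant.

Condition on the block lengths and apply this to the centred block sums, with $\kappa=1/(4L)$. Outside a negligible event,

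$$|S_k-m(k)-B(v(k))|\le L^3\qquad(k\le N).$$

Here $B$ is a Brownian motion, and $m(k)$ and $v(k)$ are the sums of the conditional means and variances over the completed blocks. By (b) and Hoeffding's inequality, we may assume that the lengths satisfy $v(k')-v(k)\ge(k'-k)/L^3$ whenever $k'-k\ge R_0$.

In each constraint, replace $S_k$ by $m(k)+B(v(k))$ and delete the $V$-terms. By (5), this changes it by at most $r$. It therefore suffices to prove the lemma for these Gaussian constraints, with $2r$ in place of $r$.

Cut $[0,N]$ into *stretches* at the points $x_0=0$, $x_{i+1}=x_i+\max(x_i,n)/(2L)$. There are $O(L\log n)$ stretches, and by (A2) each contains at most one knot of a given constraint. Put $D=L^{2a+8}$. Discard every cell for which $[(u-D)R,(u+1+D)R]$ does not lie in one stretch. This discards at most $L^C$ cells that meet $[0,N]$. It is now enough to count the cells in one stretch, with $u$ in one residue class modulo $2D+1$, and with $c_k$ of one sign at the knot. Take that sign to be positive.

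For each such cell, let $\psi_u$ be the trapezoid function that equals $1$ on $[v(uR),v((u+1)R)]$ and has support $[v((u-D)R),v((u+1+D)R)]$. These supports have disjoint interiors. Hence $B=\sum_u\eta_u\psi_u+B^\perp$, where $B^\perp$ and the $\eta_u$ are independent, and $\eta_u$ is centred Gaussian with variance

$$s_u^2=\Big(\int(\psi_u')^2\Big)^{-1}\ge DR/(2L^3)=L^5r^2/2.$$

Condition on $B^\perp$. Let $M_u$ be the maximum of the constraints that have a knot in cell $u$ with positive coefficient. It depends only on $\eta_u$ and increases at rate at least $1/L$.

Let $\mathcal N_u=\{|M_u|\le2r,\ |\eta_u|\le Ls_u\}$. On this event, adding $5Lr$ to $\eta_u$ makes $M_u>2r$ and changes the Gaussian density by a factor of at most $2$. So $P(M_u>2r)\ge P(\mathcal N_u)/2$, and

$$\mathbb E\prod_u\Big[\mathbb 1\{M_u\le2r\}(3/2)^{\mathbb 1(\mathcal N_u)}\Big]=\prod_u\big\{1-P(M_u>2r)+P(\mathcal N_u)/2\big\}\le1.$$

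The probability that all $M_u\le2r$ while more than $L$ of the $\mathcal N_u$ occur is thus at most $(2/3)^L$. The events $|\eta_u|>Ls_u$ are negligible too. ∎

For $0\le u<N/R$, define the window $W(R,u)=[(u-1)R,(u+2)R]$. It is contained in its parent $W(R,u)^+=W(2R,\lfloor u/2\rfloor)$. Call a window *$r$-active* if it contains $N$ or a knot of a constraint with $g\ge-r$.

**Lemma 4.4.** *Fix an integer $a\ge0$. Let $R$ be an integer in $[R_0,2N]$, $r=L^aR^{1/2}$ and $n^{-1/2}\le h\le r$. For each $u$, let $W_u$ be one of $\emptyset$, $W(R,u)$ and $W(R,u)^+$. Obtain $\tilde M_u$ from $M^{W_u}$ by adding to each constraint a constant of modulus at most $r$, which may depend on $u$ and on the constraint. Then*

$$\sum_uP\big(|\tilde M_u|\le h,\ W(R,u)^+\text{ is }r\text{-active}\big)\le L^Chn^{-1/2}.$$

**Proof.** Put $\rho=L^7r$ and $\mathcal A_u=\{|M^{W_u}|\le\rho,\ W(R,u)^+\text{ is }\rho\text{-active}\}$. We first show that

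$$\sum_uP(\mathcal A_u)\le L^C\min\{1,(R/n)^{1/2}\}. \tag{9}$$

Outside a negligible event, at most $L^C$ of the $\mathcal A_u$ occur. If $M\le\rho$, this follows from Lemma 4.3. If $M>\rho$, then $\mathcal A_u$ forces $W_u$ to contain a knot of a fixed maximizing constraint, which leaves at most $8q$ values of $u$.

Next we bound the probability that $|M^{W_u}|\le\rho$ for some $u$. The maximum is attained within some class, so fix a class, say with positive slopes. Delete the $V$-terms, which by (5) changes the constraints by at most $\rho$. Given the exterior of the class interval, each constraint has the form $w_g(y-z_g)$ with $w_g\ge1/L$.

If the maximum of a subfamily lies in $[-2\rho,2\rho]$, then $y$ is within $2L\rho$ of the least $z_g$ in that subfamily. As $u$ varies, the least $z_g$ among the constraints with no knot in $W_u$ takes at most $8q+1$ values. By (8), the probability is at most $L^C\rho n^{-1/2}$. This proves (9).

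Now fix a class and a subinterval of its interval, of length $R'=\min\{R,\lfloor n/(3L)\rfloor\}$. Form a second path by redrawing the interior of this subinterval independently, given the exterior. Both paths have law $P$. By (5), their constraints differ by at most $L^6R^{1/2}$ outside a negligible event. The event in the lemma for the first path then implies $\mathcal A_u$ for the second.

The event also implies that, for some class, the part of $\tilde M_u$ from that class lies in $[-h,h]$. Apply (8) and conditional independence, and sum over the classes. The $u$th probability is at most $L^Ch(R')^{-1/2}P(\mathcal A_u)+\mathrm{neg}$. Summing with (9) finishes the proof. ∎

### 4.3. Proof of Theorem 4.1

It remains to prove (3). Put

$$\Phi^W=\int_0^1\mathbb 1\{M^W\le\varepsilon x\}\,dx,\qquad\Phi=\Phi^\emptyset .$$

By (4), it suffices to compare $\mathbb E_G\Phi$ and $\mathbb E_F\Phi$. Let $H=(1-s)F+sG$. Since $\Phi$ depends on the first $N$ blocks only, the product rule gives

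$$\frac d{ds}\mathbb E_H\Phi=\sum_{t=0}^{N-1}\Lambda_t(\Phi),\qquad\Lambda_t(\Psi)=\int\mathbb E_H\big[\Psi_{t,b};\ t\text{ is a regeneration time}\big]\,(G-F)(db).$$

Here $\Psi_{t,b}$ is $\Psi$ evaluated after the block starting at $t$ is replaced by $b$, with the later blocks shifted accordingly.

Let $R_j=2^jR_0$, and let $J$ be the first index with $R_J\ge N$. Put $W_j=W(R_j,\lfloor t/R_j\rfloor)$, so that $W_{j+1}=W_j^+$. In $\Lambda_t(\Phi)$ we substitute

$$\Phi=(\Phi-\Phi^{W_0})+\sum_{j<J}(\Phi^{W_j}-\Phi^{W_{j+1}})+\Phi^{W_J}. \tag{10}$$

*Step 1: the terms after the first.* Fix $j$. Write $R=R_j$, $u=\lfloor t/R\rfloor$ and $W=W_j$. Let $\Psi=\Phi^W-\Phi^{W^+}$ if $j<J$, and $\Psi=\Phi^W$ if $j=J$. The interval $[i_0,i_1]=W\cap[0,N]$ has length at least $\max(R_0,R/2)$. Given its exterior, $\Psi$ is a function $\Psi(z)$ of the interior sums.

If $t\le N-R_0$, the replaced block lies in the interior. Hence

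$$\Lambda_t(\Psi)=\mathbb E_H\Big[\|U_{\tau_1-\tau_0}\|^{-1}\int\Psi\,d\nu\Big],\qquad\nu=U_{t-\tau_0}*D_{\tau_1-t}. \tag{11}$$

Apply Lemma 4.2, using $|\hat U_{t-\tau_0}|\le1$ when $t-\tau_0<R_0/4$. Up to negligible terms,

$$|\hat\nu(\xi)|\le L^C\varepsilon|\xi|^2e^{-R|\xi|^2/L^4},\qquad|\hat\nu(\theta,0)|\le L^C\varepsilon|\theta|^3e^{-R\theta^2/L^4}.$$

If $t>N-R_0$, then $i_1=N$ and $t-\tau_0\ge R/4$. In this case set $\tau_1=N$, and take the exterior to be the path up to $\tau_0$. Then (11) holds without the normalizing factor and with $\nu=U_{t-\tau_0}*\nu'$. Here $\nu'$ is the difference between the laws of $(S_{N-t},V_{N-t})$ when the first block is drawn from $G$ and from $F$. Apply (2) to the conditional characteristic function given the first block, minus one. This gives $|\hat\nu'(\xi)|\le L^C\varepsilon|\xi|$, so

$$|\hat\nu(\xi)|\le L^C\varepsilon|\xi|e^{-R|\xi|^2/L^4}+\mathrm{neg}.$$

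Put $\kappa_t=1$ in the first case and $\kappa_t=R$ in the second. Convolve $\nu$ with the centred Gaussian law of covariance $n^{-40}I$. Since $\Psi$ is $O(L/\varepsilon)$-Lipschitz, this changes $\int\Psi\,d\nu$ by $O(n^{-19})$. It also makes the frequencies above $n^{30}$ negligible. Let $\varrho$ be the resulting signed density and $\varrho_1$ its first marginal. Fourier inversion gives

$$\|\varrho\|_\infty+\|\varrho_1\|_\infty\le L^C\varepsilon\kappa_tR^{-2}.$$

The integral of $\varrho$ is negligible. By (5), so is the integral of $|\varrho|$ outside $Q=[-r_0,r_0]^2$, where $r_0=L^5R^{1/2}$.

Let $\bar\Psi(y)$ be the average of $\Psi(y,v)$ over $|v|\le r_0$. Split $\Psi$ into $\Psi-\bar\Psi$, $\bar\Psi-\bar\Psi(0)$ and a constant. Writing $\operatorname{av}_Q$ for the average over $Q$, we obtain

$$\begin{aligned}\Big|\int\Psi\varrho\Big|&\le(2r_0)^3\|\varrho\|_\infty\operatorname{av}_Q|\partial_v\Psi|+(2r_0)^2\|\varrho_1\|_\infty\operatorname{av}_Q|\partial_y\Psi|+\mathrm{neg}\\&\le L^C\varepsilon\kappa_tR^{-1}\operatorname{av}_Q\big(|\partial_y\Psi|+R^{1/2}|\partial_v\Psi|\big)+\mathrm{neg}.\end{aligned}$$

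Since $i_1\ge R/2$, the last integrand is at most $L^C/\varepsilon$. It vanishes unless both of the following hold at $z$:

- $\min(|M^W|,|M^{W^+}|)\le\varepsilon$;
- if $j<J$, some constraint with a knot in $W^+$ and none in $W$ is non-negative.

Call this event $\mathcal E_u(z)$. Given the exterior, the true interior sum $Z$ lies in $Q$ with probability at least $1/2$, and then $Q\subset Z+2Q$. Therefore

$$|\Lambda_t(\Psi)|\le L^C\kappa_tR^{-1}\operatorname{av}_{z\in2Q}P_H\{\mathcal E_u(Z+z)\}+O(n^{-18}).$$

Replacing $Z$ by $Z+z$ adds a deterministic constant to each constraint with no knot in $W$. This constant has modulus at most $L^7R^{1/2}$ and depends on $t$ only through $u$. When $j=J$, the window $W^+$ contains $N$ and is active by definition. Hence Lemma 4.4, with $a=7$ and $h=\varepsilon$, gives

$$\sum_uP_H\{\mathcal E_u(Z+z)\}\le L^C\varepsilon n^{-1/2}.$$

For each $u$, the sum of $\kappa_t/R$ over the corresponding $t$ is at most $1+R_0$. So each of the $O(\log n)$ scales contributes at most $L^C\varepsilon n^{-1/2}$ to the derivative.

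*Step 2: the first term of (10).* Let $W=W_0$, $\Psi=\Phi-\Phi^W$ and $r=R_0^{1/2}$. Replacing one block by another with $|b|\le L$ changes every $S_k$ and $V_k$ by at most $L^4$, including the effect of the time shift. It therefore changes every constraint by at most $r$. Write $G-F=(F'-F)+(G-F')$.

For the first part, condition on the original path. The function $b\mapsto\Psi_{t,b}$ is constant unless

$$W\text{ is }r\text{-active and }\min(|M|,|M^W|)\le2r. \tag{12}$$

If $M>2r$, then $\Phi_{t,b}=0$ for all $b$. Otherwise, only the constraints that originally satisfy $g\ge-r$ can affect $\Phi_{t,b}$. By Lemma 4.3, outside a negligible event their knots lie in a set of $L^C$ times. By admissibility there are at most $L^C$ such constraints.

For blocks $b$ of a given length, each constraint is affine in $(y_1,\dots,y_\ell,Y^2)$. Closeness thus gives $|\int\Phi_{t,b}\,(F'-F)(db)|\le L^C\varepsilon$. The same argument applies to $\Phi^W$, using Lemma 4.3 for the subfamily with no knot in $W$. By Lemma 4.4, the probabilities of (12) sum over $t$ to at most $L^Cn^{-1/2}$. So this part contributes at most $L^C\varepsilon n^{-1/2}$.

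For the second part, couple $b\sim G$ and $b'\sim F'$. The resulting constraints differ by at most $L^3\varepsilon$. If $\Psi_{t,b}\ne\Psi_{t,b'}$, then for the path containing $b$ the window $W$ is $r$-active and $\min(|M|,|M^W|)\le2L^3\varepsilon$. Since $G\le H/s$, Lemma 4.4 bounds the contribution by $s^{-1}L^C\varepsilon n^{-1/2}$.

*Step 3: integration.* We have shown that

$$\Big|\frac d{ds}\mathbb E_H\Phi\Big|\le s^{-1}L^C\varepsilon n^{-1/2}.$$

Integrate this over $[n^{-12},1]$, and use the trivial bound $2N$ on $[0,n^{-12}]$. This proves (3). ∎

### 4.4. The empirical block law and the distant future

The *normalization* of a block law $H$ is its image under $y_i\mapsto(y_i-m)/\varsigma$, where $m=H(Y)/H(\ell)$ and $\varsigma^2=H\{(Y-m\ell)^2\}/H(\ell)$. Under a normalized law, $Y$ and $V$ are centred.

Let $F_0$ be the law of $((f(X_i)-\mu(f))/\sigma_f)_{1\le i\le\tau_A}$. Choose an integer $\lambda\ge(\log n)^2$ with $F_0(|b|^2;|b|>\lambda)\le n^{-50}$. Under H2 we take a power of $\log n$. Under the moment condition we take $\lceil n^{60/s}\rceil$, with $s_0$ so large that every term $\lambda^Cn^{-1/2}$ below tends to zero.

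Let $F$ be the normalization of $F_0$ conditioned on $\{|b|\le\lambda\}$. Its normalizing constants satisfy $|m|+|\varsigma-1|=O(n^{-50})$. Outside an event of probability $n^{-40}$, we may identify the first $n^{10}$ true blocks with $F$-blocks through this affine map.

Let $G$ be the normalization of the empirical law of the observed blocks. It is the law of an RBB block after centring by $\mu_n$ and dividing by $\sigma_n$.

**Lemma 4.5.** *For large $n$, with probability at least $1-n^{-2}$, the laws $F$ and $G$ belong to $\mathcal H(4\lambda)$, the law $G$ is $\lambda^6n^{-1/2}$-close to $F$, and $G(|b|^4)$ is bounded by a constant.*

**Proof.** Let $F'$ be the empirical law of the observed $F$-blocks. Their number $l$ lies in $[n/(2\lambda),n]$, and a union bound lets us treat it as fixed. By Hoeffding's inequality, $F'(|b|^4)$ is bounded and the normalizing constants of $F'$ satisfy $|m|+|\varsigma-1|=O(\lambda^4n^{-1/2})$. This gives (a), the moment bound and the coupling of $G$ with $F'$.

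For a class of sets with shatter coefficient $\mathfrak s(l)$, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation exceeding $x$ by $8\mathfrak s(l)e^{-lx^2/32}$ (Devroye et al. 1996, Theorem 12.5). For a given length and $J$ affine inequalities, $\mathfrak s(l)\le(l+1)^{(\lambda+2)J}$. Take $x=J\lambda^2n^{-1/2}$ and sum over $J$ and the length. The total is negligible, which proves closeness.

By H1, for some $\ell_0$ the law of $Y$ on $\{\ell=\ell_0\}$ has an absolutely continuous part under $F_0$. It charges two disjoint compact intervals. Under $F$ and $G$, slight enlargements of these intervals have masses bounded below. This gives (b).

For (c), consider the phase

$$\omega\ell+\theta(Y-m\ell)/\varsigma+\eta\{(Y-m\ell)^2/\varsigma^2-\ell\}.$$

We claim that $F_0(1-\cos(\text{phase}))$ is bounded below by some $\kappa>0$, for $(m,\varsigma)$ near $(0,1)$, $|\omega|\le\pi$ and $\omega^2+\theta^2+\eta^2\ge1/4$. Otherwise it tends to zero along a sequence with $(m,\varsigma)\to(0,1)$. Passing to a subsequence, there are two cases.

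- If $|(\theta,\eta)|\to\infty$, then on $\{\ell=\ell_0\}$ the phase is a polynomial of degree at most two in $Y$ whose non-constant part diverges. By van der Corput's lemma and approximation by step functions, the cosine integrates to $o(1)$ against the absolutely continuous part. This is a contradiction.
- If the frequencies converge, then in the limit $\omega\ell+\theta Y+\eta V\in2\pi\mathbb Z$ almost surely. H1 forces $\theta=\eta=0$, and aperiodicity then forces $\omega=0$. This is again a contradiction.

For $|b|\le\lambda$ and $|\theta|,|\eta|\le n^{30}$, the phase is $n^{31}$-Lipschitz in its five parameters. Hoeffding's inequality on a net of mesh $n^{-40}$ transfers the lower bound, with $\kappa/2$, to the empirical law. Thus (c) holds for $G$ as well as for $F$. ∎

In block notation, $t_k=S_{n_k}/\Gamma_k$, where

$$\Gamma_k^2=n_k+V_k-2\frac{S_{n_k}}{n_k}\sum_{j\le l_k}Y_j\ell_j+\Big(\frac{S_{n_k}}{n_k}\Big)^2\sum_{j\le l_k}\ell_j^2. \tag{13}$$

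Under $P_G$, the same formula gives $t_k^*$.

**Lemma 4.6.** *Let $H$ be normalized, with $H(|b|^4)\le K$. In the event $\{t_k\in I_k\text{ for all }k\ge n\}$, replace the conditions for $k>N$ by $S_N+B(k-N)\in k^{1/2}I_k$, where $B$ is an independent Brownian motion. This changes its probability by at most $C_KN^{-1/10}$. The same holds with $k^{-1/2}S_k$ in place of $t_k$.*

**Proof.** The blocks after the first regeneration time $T\ge N$ are independent of the path up to $T$. Embed their sums in $B$ by Skorokhod's method. The pairs formed by embedding duration and block length are i.i.d. Each duration has mean $H(Y^2)=H(\ell)$ and second moment at most $4K$.

Let $D=2^iN$ with $i\ge1$. By the inequalities of Markov and Kolmogorov and Gaussian tail bounds, the following hold outside an event of probability $C_KD^{-1/10}$.

- The first $D$ blocks satisfy $|b|\le D^{3/8}$ and $\sum|b|^2\le C_KD$.
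- $|S_k|\le D^{11/20}$ and $|V_k|\le D^{3/4}$ for $k\le D$.
- Over the first $D$ blocks after $T$, cumulated durations and cumulated lengths differ by at most $D^{3/4}$.
- $B$ oscillates by at most $D^{2/5}$ on subintervals of $[0,2D]$ of length $3D^{3/4}$.

For $D/2<k\le D$, formula (13) then gives $\Gamma_k^2=k+O(D^{3/4})$. Both $S_k$ and $k^{1/2}t_k$ therefore equal $S_N+B(k-N)+O(D^{2/5})$.

So the two sets of conditions on $(D/2,D]$ can disagree only if

$$\max_{D/2<k\le D}\{S_N+B(k-N)-k^{1/2}\sup I_k\},$$

or its analogue for the lower end points, is $O(D^{2/5})$ in modulus. This maximum is $S_N+B(D/2-N)$ plus an independent variable. For $i\ge2$, the Gaussian density bounds the probability by $C_KD^{-1/10}$. For $i=1$, the same embedding started at time $0$ puts $S_N$ within $O(N^{2/5})$ of a centred Gaussian variable of variance $N$, outside probability $C_KN^{-1/10}$. This gives the same bound. Summing over $i$ finishes the proof. ∎

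### 4.5. Proofs of the main results

**Proof of Theorem 2.1.** Work on the event of Lemma 4.5, and take $N=n^{10}$. Put $\vartheta=F(Y\ell)/F(\ell)$, which is bounded. By (2), the corresponding ratio for $G$ differs from $\vartheta$ by $O(\lambda^Cn^{-1/2})$. Apply Hoeffding's inequality to the sums in (13). Under both $P_F$ and $P_G$, outside a negligible event,

$$\Gamma_k=k^{1/2}+\frac{V_k-2\vartheta S_k}{2k^{1/2}}+O(\lambda^Cn^{-1/2})\qquad(n\le k\le N). \tag{14}$$

Also $|t_k|=O(\lambda^4)$ by (5). We may therefore truncate the end points of $I_n,\dots,I_N$ to $[-\lambda^5,\lambda^5]$.

Replace each block by the block $(0,\dots,0,Y)$ of the same length. This preserves $t_k$, formula (14) and the conclusions of Lemma 4.5, and it makes $S_k=S_{n_k}$. To an end point $x$ of $I_k$ attach the constraint

$$\pm\Big\{(1+x\vartheta k^{-1/2})S_k-\frac{x}{2k^{1/2}}V_k-xk^{1/2}\Big\},$$

with the plus sign for an upper end point. For a further interval $I'$, add the constraints $\pm(S_N-x)$ at its finite end points. This family is admissible with $q=1$ and $L=\lambda^6$.

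By (14), outside a negligible event,

$$\{M\le-h\}\subset\{t_k\in I_k\text{ for }n\le k\le N,\ S_N\in I'\}\subset\{M\le h\},\qquad h=\lambda^Cn^{-1/2}. \tag{15}$$

The affine map between true blocks and $F$-blocks changes the sums by $O(n^{-39})$, which is absorbed in $h$. By (3) and (4), the true and RBB probabilities of the middle event differ by at most $\lambda^C/n$, uniformly in all the intervals.

Finally, apply Lemma 4.6 to $F_0$ and $G$, at a cost $O(N^{-1/10})=O(n^{-1})$. Given $B$, the conditions for $k>N$ say that $S_N$ lies in an interval $I'$. Integrating over $B$ bounds the supremum by $\lambda^C/n$. The exponent of $\lambda$ is absolute, so both assertions follow. ∎

**Proof of Corollary 2.2.** The inclusions (15) hold whether or not the intervals contain their end points, and $B(k-N)$ has a continuous law. Hence replacing all the $I_k$ by their interiors changes the true probability by at most $\rho_n=(\log n)^C/n$.

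By the law of the iterated logarithm, $\sup_k|t_k|/\beta_k$ and $\sup_kt_k/\beta_k$ are positive and attained. Their atoms therefore have mass at most $\rho_n$. On the event of Theorem 2.1, $\hat x$ lies between the true quantiles of orders $1-\alpha-\rho_n$ and $1-\alpha+\rho_n$, and $\sigma_k>0$ for all $k\ge n$. These quantiles are deterministic, so the coverage is $1-\alpha+O(\rho_n)$. ∎

**Proof of Theorem 2.3.** We may assume $\gamma\ge n^{-1/10}$. Take $N=n$ and keep the blocks intact. Outside a negligible event, $T(w)=O(\lambda^4)$ and $n^{1/2}\sigma_n/\sigma_f=\Gamma_n+O(\lambda^Cn^{-1/2})$. The same holds for the RBB path. Truncate the end points $x$ of the $I_w$ as before, and use the constraints

$$\pm\Big\{w_nS_n+\sum_{k<n}(w_k-w_{k+1})S_k-x\Big(n^{1/2}+\frac{V_n-2\vartheta S_n}{2n^{1/2}}\Big)\Big\}.$$

Their knots are the jumps of $w$. Since $\sum w_i^2\ge\gamma n$, some piece on which $w$ is constant has length at least $\gamma n/(q+1)$ and satisfies $w_i^2\ge\gamma/(q+1)$. The slope there differs from $\pm w_i$ by $O(\lambda^5n^{-1/2})$. So the family is admissible with $L=\lceil\lambda^6/\gamma\rceil$. The analogue of (15) follows from (14), and Theorem 4.1 completes the proof. ∎

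**Proof of Corollary 2.4.** The statistic is the maximum of $|T(w)|$ over the contrasts $w_i=\mathbb 1\{j<i\le k\}-(k-j)/n$. Put $\gamma=\lambda^{-10}$. By (5), those with $(k-j)/n\notin[\gamma,1-\gamma]$ are $O(1/\lambda)$ for both the true and the RBB paths, outside probability $O(n^{-2})$. The others form a $(2,\gamma/2)$-regular family.

Fix $x_0>0$. By Theorem 2.3, the true and RBB distribution functions differ by at most $(\log n)^C/n$ on $[x_0,\infty)$. By the analogue of (15) and by (4), the true one has no larger atom there. By the functional central limit theorem, the statistic converges in law to the range, or the maximal modulus, of a Brownian bridge. The relevant quantiles therefore exceed $x_0$ if $x_0$ is small enough. Conclude as in the proof of Corollary 2.2. ∎

**Proof of Theorem 3.1.** Use the same $\upsilon_i$ for both splittings. The assertions below hold with probability tending to one. At times with $X_i,X_{i+1}\in E_0$, the $\pi_i$ are bounded away from zero, and their estimates are within $\varepsilon_n\log n$ of them. Call such a time *doubtful* if $|\upsilon_i-\pi_i|\le\varepsilon_n\log n$. By Markov's inequality, there are at most $n\varepsilon_n(\log n)^2$ doubtful times up to $n$. The two splittings agree at all other times.

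A regeneration with $\upsilon_i\le\pi_i/2$ is a cut for both splittings. Given $X$ and the regeneration times, each regeneration has this property independently with probability $1/2$. So every pseudo-block lies within $(\log n)^2+1$ consecutive exact blocks, counting the initial segment, whose size is $O_P(1)$. Its size is therefore at most $\lambda^3$.

Each doubtful time affects at most two blocks of each list. The empirical laws of the exact blocks and the pseudo-blocks are thus within $\lambda^C\varepsilon_n=o(1)$ in total variation. In the proof of Lemma 4.5, take $F'$ to be the empirical law of the pseudo-blocks. Every mass and moment used there changes by at most $\lambda^C\varepsilon_n$. Hence the normalized pseudo-block law lies in $\mathcal H(\lambda^C)$, has a bounded fourth moment and is $\lambda^C\varepsilon_n$-close to $F$.

Now argue as for Theorem 2.1, keeping the blocks intact and using the constraints $\pm(S_k-xk^{1/2})$ and the last assertion of Lemma 4.6. ∎
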